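# A Short Proof of the Mistake Lower Bound for Bandit Classifiers That Ignore Their Errors

Claude

*Autonomous unpublished manuscript*

## 1 A Lower Bound for Algorithms That Update Only When Correct

This section reproves the main result of the note *Bandit Multiclass Classification* [1, Lemmas 3 and 4]. The result concerns binary classifiers that learn only from their correct predictions. If each example removes at most a fraction $V$ of the initial free space (defined below), such a classifier can be forced to make $\Omega(\min\{\sqrt T,1/\sqrt V\})$ expected mistakes in $T$ rounds of separable data.

The proof here consists of one averaging step and Bernoulli's inequality. It gives the constant $1/4$, and the hard sequence is fixed before play begins. Section 2 removes the hypothesis on $V$ for data in the unit ball of $\mathbb R^d$, $d\ge2$.

In round $t$ the algorithm sees $x_t\in\mathcal X\subset\mathbb R^d$, predicts $\tilde y_t\in\{1,2\}$, and is told whether $\tilde y_t$ equals the label $y_t$.

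**Assumption 1 (Algorithm).** *Given the past, the algorithm predicts class 1 with probability $p_t(x_t)$. The function $p_t$ depends only on the list of earlier examples that it classified correctly.*

**Assumption 2 (Margin).** *The examples are separable with margin $\gamma>0$. Fix either of the following meanings.*

*(a) Some hyperplane through the origin strictly separates the classes, and points with different labels are at least $\gamma$ apart.*

*(b) Some $w$ with $\|w\|\le1$ has $\langle w,x_t\rangle\ge\gamma$ whenever $y_t=1$, and $\langle w,x_t\rangle\le-\gamma$ whenever $y_t=2$.*

Meaning (a) follows the wording of [1]. Meaning (b) is the usual one and implies (a). This section uses only the fact that repeating an example preserves the assumption, so it also applies to other definitions of margin.

**Definition 1 (Free sequence).** *The free space $\mathrm{FS}_t$ consists of the points of $\mathcal X$ that can be appended to the first $t-1$ examples with either label, without violating Assumption 2. A sequence $z_1,\dots,z_N$ is free if each $z_t$ lies in the free space left by $(z_1,1),\dots,(z_{t-1},1)$.*

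The adversary commits in advance to one of the following sequences. Each satisfies Assumption 2 by Definition 1.

---
**Algorithm 1: The adversary's candidate sequences**

**Input:** a horizon $T$, a free sequence $z_1,\dots,z_N$, and an integer $m\ge1$ with $m^2\le\min\{N,T\}$.

- $S_0$: present $(z_1,1),\dots,(z_{m^2},1)$, then repeat the last example through round $T$.
- $S_\tau$, for $1\le\tau\le m^2$: follow $S_0$ before round $\tau$, then present $(z_\tau,2)$ in every round from $\tau$ to $T$.

---

**Theorem 2.** *Suppose there is a free sequence of length $N\ge1$. For every $T\ge1$ and every algorithm satisfying Assumption 1, there is a fixed sequence of $T$ examples satisfying Assumption 2 on which*
$$\mathbb E\left[\sum_{t=1}^T\mathbf 1[\tilde y_t\ne y_t]\right]\ge\frac14\sqrt{\min\{N,T\}}.$$

*Proof.* Let $m\ge1$ be the largest integer with $m^2+m-1\le\min\{N,T\}$. By maximality, $\min\{N,T\}\le m^2+3m\le4m^2$. Let $M$ be the largest expected number of mistakes on any of $S_0,\dots,S_{m^2}$. It suffices to show that $M\ge m/2$.

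Put $q_t=1-p_t(z_t)$. On $S_0$, round $t\le m^2$ is a mistake with probability $\mathbb E[q_t]$. Hence some $\tau\le m^2$ has $\mathbb E[q_\tau]\le M/m^2$.

Now run the algorithm on $S_\tau$. The first $\tau-1$ examples are unchanged, so $q_\tau$ has the same distribution as before. A mistake does not change the prediction rule. Thus, given the first $\tau-1$ rounds, the algorithm errs in all $m$ rounds $\tau,\dots,\tau+m-1\le T$ with probability $(1-q_\tau)^m\ge1-mq_\tau$. Taking expectations,
$$M\ \ge\ m\bigl(1-m\,\mathbb E[q_\tau]\bigr)\ \ge\ m-M.\qquad\square$$

**Corollary 3 (The bound of [1]).** *Normalize volume so that $\mathrm{FS}_1$ has volume 1. Suppose that, while the free space is nonempty, the adversary can pick a point in it whose presentation with label 1 reduces its volume by at most $V>0$. Then the conclusion of Theorem 2 holds with the bound $\frac14\min\{\sqrt T,1/\sqrt V\}$.*

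*Proof.* Keep picking such points and labeling them 1. For $t\le\lceil1/V\rceil$, the volume of $\mathrm{FS}_t$ is at least $1-(t-1)V>0$. This produces a free sequence of length $\lceil1/V\rceil$. $\square$

**Discussion.** The idea of labeling fresh points 1 and then repeating one point with label 2 comes from [1]. The adversary there reads $p_t$ during play, compares it with a threshold, and reacts to the predictions. One lemma estimates a waiting time if the threshold is crossed, and another sums error probabilities if it never is. Completing that argument requires combining two cases that are themselves random events, and handling a crossing close to round $T$.

Beygelzimer et al. [2, Theorem 24] published a complete lower bound for this class of algorithms, which they call *ignorant*. As I recall it, their proof keeps the adaptive threshold and the case analysis, invokes a packing lemma for the sphere, and gives $\frac1{10}(160\gamma)^{-(d-2)/4}$ mistakes for a suitable $T$. Nothing here depends on those details.

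The simplification is to choose the switching round from *unconditional* error probabilities. That round is then deterministic, which removes the threshold, the random switching time, the case analysis and the waiting-time estimate.

Changing a reference instance where the learner explores least is a standard device in bandit lower bounds [3]. The same square-root tradeoff appears in apple tasting; see [4], [5, Lemma 7] and [6, Lemma 4.11]. A free sequence is essentially a shattered apple tree of width one in the sense of [5].

## 2 Long Free Sequences in the Unit Ball

The size of $V$ is left open in [1], which hopes for order $\gamma^d$ and would accept $\gamma^{d/2}$. Theorem 2 needs only a long free sequence, and this section constructs one directly. Throughout, $\mathcal X$ is the unit ball of $\mathbb R^d$, with $d\ge2$ and $0<\gamma\le1$.

A ball of radius $R$ in $\mathbb R^k$ contains at least $(R/\varepsilon)^k$ points at mutual distances at least $\varepsilon$. Indeed, the $\varepsilon$-balls around a maximal such set cover it, and comparing volumes gives the count. The construction combines this fact with the classical lifting to a paraboloid, which makes squared distance a linear function.

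**Lemma 4.** *Under Assumption 2(b), there is a free sequence of length at least $(11\gamma)^{-d/2}$.*

*Proof.* Put $h=11\gamma$. If $h>1$, the single point $\mathbf e_1$ suffices. Otherwise, let $U$ be a set of at least $h^{-(d-2)/2}$ points in the unit ball of $\mathbb R^{d-2}$ at mutual distances at least $\sqrt h$. (For $d=2$, take $U=\{0\}$.) List all pairs $(u,s)$ with $u\in U$ and $s\in\{0,h,2h,\dots\}\cap[0,1]$ in nondecreasing order of $s$. There are at least $h^{-d/2}$ of them. Define
$$z(u,s)=\tfrac1{\sqrt3}\bigl(1,\ u,\ \|u\|^2-s\bigr),\qquad w(v,r)=\tfrac13\bigl(\|v\|^2+r-\tfrac h2,\ -2v,\ 1\bigr).$$
For listed pairs, both vectors have norm at most 1, and
$$3\sqrt3\,\langle w(v,r),z(u,s)\rangle=\|u-v\|^2+(r-s)-\tfrac h2 .$$
The right side equals $-h/2$ when $(u,s)=(v,r)$. It is at least $h/2$ when $(u,s)$ precedes $(v,r)$, because then either $r-s\ge h$, or $r=s$ and $\|u-v\|^2\ge h$.

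Since $h/(6\sqrt3)\ge\gamma$, the vector $w(v,r)$ permits label 2 on $z(v,r)$ with label 1 on all its predecessors. The vector $\mathbf e_1$ permits label 1 on every point, since $1/\sqrt3\ge\gamma$. $\square$

**Lemma 5.** *Under Assumption 2(a), there is a free sequence of length at least $(3\gamma)^{-d}$.*

*Proof.* Take at least $(3\gamma)^{-d}$ points at mutual distances at least $\gamma$ in the ball of radius $1/3$ around $\mathbf e_1/2$. After a small generic rigid motion, they remain in $\mathcal X$, have positive first coordinates, and have distinct ratios $x^{(2)}/x^{(1)}$ of second to first coordinate. List them by increasing ratio. A threshold on this ratio is a hyperplane through the origin, and it can be placed just before or just after any listed point. $\square$

Substituting these lengths into Theorem 2 gives the following.

**Corollary 6.** *Let $d\ge2$, $0<\gamma\le1$ and $T\ge1$. For every algorithm satisfying Assumption 1, some fixed sequence of $T$ examples in the unit ball satisfies Assumption 2(b) and causes at least*
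$$\tfrac14\min\bigl\{\sqrt T,\ (11\gamma)^{-d/4}\bigr\}$$
*mistakes in expectation. If only Assumption 2(a) is required, the same holds with the bound $\frac14\min\{\sqrt T,(3\gamma)^{-d/2}\}$.*

**Discussion.** For fixed $d$, these are the rates that $V$ of order $\gamma^{d/2}$ and $\gamma^d$ would give, respectively. They are obtained without estimating the volume of any free space. The faster rate is claimed only under the distance margin (a).

Assumption 2(b) implies strong separability with margin $\gamma$ in the sense of [2]: take the class weights $w/\sqrt2$ and $-w/\sqrt2$. The first bound therefore also holds in the setting of [2, Theorem 24], with exponent $d/4$ and for every horizon.

## References

[1] *Bandit Multiclass Classification.* Manuscript, Section 1.

[2] A. Beygelzimer, D. Pál, B. Szörényi, D. Thiruvenkatachari, C.-Y. Wei and C. Zhang. Bandit multiclass linear classification: efficient algorithms for the separable case. ICML 2019. arXiv:1902.02244.

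[3] P. Auer, N. Cesa-Bianchi, Y. Freund and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.

[4] D. P. Helmbold, N. Littlestone and P. M. Long. Apple tasting. *Information and Computation*, 2000.

[5] V. Raman, U. Subedi, A. Raman and A. Tewari. Apple tasting: combinatorial dimensions and minimax rates. arXiv:2310.19064.

[6] T. Devale, R. Phillips and A. Ramaswami. Self-directed apple tasting. arXiv:2611.06677.
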